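\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\DC}{\mathrm{DC}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{Singular Control of One-dimensional Diffusion with Vanishing Time Dependent Control Costs:\\ An Existence Criterion via Dynkin Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the costs of a singular control vanish at some moments, the obstacles of the associated Dynkin game touch, and the objective no longer bounds the total variation of the control (the fuel). We determine when an optimal control still exists. The setting is a one dimensional diffusion on a finite horizon with linear drift and smooth, bounded, nondegenerate volatility, a smooth uniformly convex holding cost, and a sufficiently steep convex terminal cost. The control costs $f_1,f_2$ are arbitrary continuous functions of time alone with $f_1+f_2\geqslant0$. Among weak controls with square integrable fuel, an optimal one exists if and only if there are curves $-f_1\leqslant\ell\leqslant u\leqslant f_2$ whose derivatives have bounded variation and which satisfy $\int_0^T(u-\ell)^{-1/3}dt<\infty$. The best such pair gives the expected fuel of an optimal control up to constants. For nonnegative costs the criterion becomes an explicit integral test.
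\end{abstract}

\section{Introduction}

In a singular control problem a diffusion is pushed up or down at a price proportional to the displacement. The total displacement is called the fuel. A positive price bounds the fuel along minimizing sequences, and this bound is the usual route to an optimal control, see Haussmann and Suo \cite{HS}. If the price is always zero, the controller would like to cancel the noise, which takes infinitely much fuel. In this paper we ask what happens in between. If the price varies in time and is allowed to reach zero, when is there still an optimal control, and how much fuel does it use?

The natural tool is the zero-sum stopping game (Dynkin game) whose value is the space derivative of the value of the control problem. This relation was developed by Karatzas and Wang \cite{KW}, Fukushima and Taksar \cite{FT} and Boetius \cite{Bo}, among others. Yang \cite{Yang} applied it to a finite horizon model with linear drift and time inhomogeneous costs $f_1,f_2$ for the two directions. The obstacles of the game are $-f_1$ and $f_2$. Under structural assumptions, and provided that the two free boundaries are $C^1$, reflection between them is shown there to be optimal. The costs in \cite{Yang} are smooth and strictly positive, so the obstacles stay apart. Our question arises on dropping these two requirements.

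Several lines of work come close to it. Motta and Sartori \cite{MS} gave sufficient conditions for existence under weakened coercivity. Burdzy, Kang and Ramanan \cite{BKR} reflected Brownian motion between two \emph{given} curves that touch, and found sufficient conditions for finite and for infinite local time. Here the curves are unknown and depend on the costs in a nonlocal way. K\"uhn and Molitor \cite{KM} built a theory of trading in which the bid-ask spread may vanish and strategies may have infinite variation. Hinterm\"uller, Papafitsoros and Rautenberg \cite{HPR} treated a deterministic analogue of our problem, total variation denoising with a vanishing weight. They proved that a minimizer always exists if the data have bounded variation, which excludes Brownian data.

The amount of fuel has mostly been studied for small costs. For a constant spread $\epsilon$ in a portfolio problem it is of order $\epsilon^{-1/3}$, see Gerhold, Guasoni, Muhle-Karbe and Schachermayer \cite{GGMS}. For a small time varying spread $\epsilon_t$, Kallsen and Muhle-Karbe \cite[(3.5)]{KMK} derived by a formal expansion a weighted integral of $\epsilon_t^{-1/3}$. The exponent $1/3$ below is the one found in these works. They suggest the test $\int_0^T(f_1+f_2)^{-1/3}dt<\infty$. In our model this test turns out to be correct for $C^2$ costs and false for Lipschitz costs. We do not know of an earlier condition on the costs that is both necessary and sufficient.

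We take the dynamics and the form of the objective from \cite{Yang}. Unlike \cite{Yang}, we let the control costs depend on time only, and we take a uniformly convex holding cost. The control costs need only be continuous with $f_1+f_2\geqslant0$. Define
\begin{equation}\label{E}
\cE=\inf_{-f_1\leqslant\ell\leqslant u\leqslant f_2}\left\{[\ell]+[u]+\int_0^T\frac{dt}{(u(t)-\ell(t))^{1/3}}\right\},\qquad [p]=\sup|p'|+\TV(p'),
\end{equation}
where $\TV$ is total variation. Under the assumptions of the next section, we prove that an optimal control with square integrable fuel exists exactly when $\cE<\infty$. In that case there is one whose fuel $F$ satisfies
\[
C^{-1}(1+\cE)\leqslant 1+EF\leqslant C(1+\cE).
\]
The constant does not depend on the regularity of the costs or on how close the obstacles come. The condition may be compared with that of Mokobodzki, which asks for one quasimartingale between the obstacles (see \cite{CK}). Here two curves are needed, each with one more derivative, and they must not be too close.

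The paper is organized as follows. Section \ref{form} states the problem and gives a second form of $\cE$. In Section \ref{game} we study the game with finitely many stopping dates, and bound the fuel uniformly in the dates without any regularity of the free boundaries. The criterion is proved in Section \ref{control} and evaluated for several classes of costs in Section \ref{special}. Section \ref{additive} describes what replaces the optimal control when the criterion fails, for additive noise and a finite value. We end with some remarks.

\section{Problem Formulation}\label{form}

Fix $T>0$ and real numbers $x,c,d$. An \emph{admissible control} $\cS$ consists of a filtered probability space satisfying the usual conditions, an $(\cF_t)$-Brownian motion $B$, and an adapted right continuous process $A$ of bounded variation with $A_{0-}=0$. We write $A=A^{(1)}-A^{(2)}$ for the minimal decomposition into nondecreasing processes, and we require the \emph{fuel}
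\[
F=A^{(1)}_T+A^{(2)}_T
\]
to be square integrable. The state and the cost are
\begin{align*}
dX_t&=(cX_t+d)\,dt+\sigma(t,X_t)\,dB_t+dA_t,\qquad X_{0-}=x,\\
k_\cS&=E\left\{\int_0^TH(t,X_t)\,dt+\int_{[0,T]}e^{-ct}\big(f_1(t)\,dA^{(1)}_t+f_2(t)\,dA^{(2)}_t\big)+G(X_T)\right\}.
\end{align*}
Let $W=\inf_\cS k_\cS\in[-\infty,\infty)$. An admissible control is \emph{optimal} if $k_\cS=W$. The following assumptions are in force throughout.

\begin{assumption}\label{A1}
The functions $\sigma$ and $\sigma_x$ are continuous, $0<\underline\sigma\leqslant\sigma\leqslant\bar\sigma$, and $\sigma_x$ is bounded and Lipschitz in $x$, uniformly in $t$. The function $H$ is continuous, $h=H_x$ belongs to $C^{1,2}([0,T]\times\mathbb R)$, and
\[
0<\lambda\leqslant h_x\leqslant\Lambda,\qquad |h_t(t,y)|+|h_{xx}(t,y)|\leqslant\Lambda(1+|y|).
\]
\end{assumption}

\begin{assumption}\label{A2}
The functions $f_1,f_2$ are continuous on $[0,T]$ and $f_1+f_2\geqslant0$. The function $g=e^{cT}G'$ is nondecreasing and Lipschitz, and there are points $\underline y\leqslant\bar y$ with $g(\underline y)\leqslant-f_1(T)$ and $g(\bar y)\geqslant f_2(T)$.
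\end{assumption}

The last condition allows both kinds of terminal behavior considered in \cite{Yang}. From now on $C$ denotes a constant, which may change from line to line, depending only on $T,x,c,d,\sigma,H,G,\underline y,\bar y$. It does not otherwise depend on $f_1,f_2$. We write $\asymp$ for two sided bounds with such constants.

The drift can be removed. Take $e^{-ct}X_t-d\int_0^te^{-cs}ds$ as the new state and $\int_{[0,t]}e^{-cs}dA_s$ as the new control. This preserves both assumptions, leaves $f_1,f_2$ unchanged, and changes the fuel by a factor between $e^{-|c|T}$ and $e^{|c|T}$. \emph{We therefore take $c=d=0$ in what follows}, and write $X=x+M+A$ with $M_t=\int_0^t\sigma(s,X_s)dB_s$. The control cost equals
\begin{equation}\label{sub}
\int_{[0,T]}\frac{f_1-f_2}{2}\,dA+\int_{[0,T]}\frac{f_1+f_2}{2}\,|dA|.
\end{equation}
It is thus sublinear in $A$, and cancelling simultaneous opposite pushes never increases it.

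Let $\DC$ be the class of Lipschitz functions $p$ on $[0,T]$ whose derivative has bounded variation, that is, of differences of Lipschitz convex functions. We take $p'$ right continuous, with $p'(T)=p'(T-)$. The infimum in (\ref{E}) is over $\ell,u\in\DC$, with $0^{-1/3}=\inf\emptyset=\infty$. It is finite if $\min(f_1+f_2)>0$. In the proofs we use the variant
\begin{equation}\label{E0}
\cE_0=\inf\left\{[p]+\int_0^T\rho^{-1/2}dt:\ -f_1+\rho^{3/2}\leqslant p\leqslant f_2-\rho^{3/2}\right\},
\end{equation}
where $p\in\DC$ and $\rho\geqslant0$ is $1$-Lipschitz.

For a continuous $w\geqslant0$ define
\[
\rho_w(t)=\min_{s\in[0,T]}\big(w(s)^{2/3}+|t-s|\big),\qquad \Gamma_w=\{t:\rho_w(t)=w(t)^{2/3}\}.
\]
Then $\rho_w$ is the largest $1$-Lipschitz minorant of $w^{2/3}$. Every minimizing $s$ belongs to the closed set $\Gamma_w$, so $\rho_w\geqslant\dist(\cdot,\Gamma_w)$. Hence
\begin{equation}\label{gap}
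\int_J\rho_w^{-1/2}dt\leqslant3\sqrt{|J|}\quad\text{for every open interval $J\subset[0,T]$ disjoint from $\Gamma_w$.}
\end{equation}

\begin{lemma}\label{det}
\begin{enumerate}
\item[(a)] If $0\leqslant w\in\DC$, then $\int_0^T\rho_w^{-1/2}dt\leqslant C\big(1+[w]+\int_0^Tw^{-1/3}dt\big)$.
\item[(b)] Let $\rho\geqslant0$ be $1$-Lipschitz with $\int_0^T\rho^{-1/2}dt<\infty$. Then almost all of $[0,T]$ is covered by nonoverlapping closed intervals $J$ such that $\rho\geqslant|J|$ on $J$ and $\sum_J\sqrt{|J|}\leqslant\sqrt T+2\int_0^T\rho^{-1/2}dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two integrands agree on $\Gamma_w$. Components of $[0,T]\setminus\Gamma_w$ that contain $0$ or $T$ are handled by (\ref{gap}). Let $J=(s,s+l)$ be any other component, and put $q=\rho_w(s)+l$. Then $\int_J\rho_w^{-1/2}\leqslant 6l/\sqrt q$. Indeed, if $q\leqslant3l$ this follows from (\ref{gap}), and otherwise $\rho_w\geqslant q/3$ on $J$.

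Let $v$ be the variation of $w'$ on $J$. At both ends of $J$ we have $w\leqslant q^{3/2}$, so comparison with the chord gives $w\leqslant q^{3/2}+lv$ on $J$. If $lv\leqslant q^{3/2}$, then $l/\sqrt q\leqslant2\int_Jw^{-1/3}$. If not, then $l/\sqrt q\leqslant q^{3/2}/l<v$, because $l\leqslant q$. Now sum over $J$.

(b) Take the maximal dyadic subintervals $J$ of $[0,T]$ with $\min_J\rho\geqslant|J|$. They cover $\{\rho>0\}$, which has full measure. If $J\neq[0,T]$, its parent contains a point where $\rho<2|J|$. Hence $\rho\leqslant4|J|$ on $J$, and $\sqrt{|J|}\leqslant2\int_J\rho^{-1/2}$.
\end{proof}

For a closed interval $J\subset[0,T]$ put $w_J(t)=1_J(t)\dist(t,\partial J)^{3/2}$. Direct computation gives
\begin{equation}\label{bump}
w_J\leqslant|J|^{3/2},\qquad [w_J]+\int_Jw_J^{-1/3}dt\leqslant C\sqrt{|J|}.
\end{equation}

\begin{proposition}\label{equiv}
$1+\cE\asymp1+\cE_0$.
\end{proposition}

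\begin{proof}
Given $\ell,u$ as in (\ref{E}), take $p=(u+\ell)/2$ and $\rho=\rho_w$ with $w=(u-\ell)/2$, and use Lemma \ref{det}(a). Given $p,\rho$ as in (\ref{E0}) with a finite integral, let $w=\sum_Jw_J$ over the intervals of Lemma \ref{det}(b). Take $\ell=p-w$, $u=p+w$, and use (\ref{bump}).
\end{proof}

\section{Dynkin Game with Finitely Many Stopping Dates}\label{game}

Let $D\subset[0,T]$ be a finite set containing $0$ and $T$. We call its elements \emph{dates}, and write $t^+$ for the date following $t$. No constant in this section depends on $D$. As in \cite{Yang}, the game is played on the diffusion
\[
dY_t=(\sigma\sigma_x)(t,Y_t)\,dt+\sigma(t,Y_t)\,dB_t,\qquad
\mathcal L=\frac{\partial}{\partial t}+\frac12\sigma^2\frac{\partial^2}{\partial y^2}+\sigma\sigma_x\frac{\partial}{\partial y}.
\]
We use the following standard facts. Both $Y$ and the uncontrolled process $X$ are nondecreasing in the starting point, and Lipschitz in it in the $L^2$ norm. The $L^2$ derivative of $X$ in the starting point is the stochastic exponential of $\int\sigma_x(s,X_s)dB_s$. Its $L^2$ norm is at most $C$, and by Girsanov's theorem it is the density that turns the law of $X$ into that of $Y$.

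Put $\hat V(T,\cdot)=g$, and define backward along the dates
\begin{align*}
V(t,y)&=\big(\hat V(t,y)\vee(-f_1(t))\big)\wedge f_2(t),\\
\hat V(t,y)&=E_{(t,y)}\left\{\int_t^{t^+}h(s,Y_s)\,ds+V(t^+,Y_{t^+})\right\},\qquad t<T.
\end{align*}
This is the recursion for the value of the game when the players may stop only at dates. We use nothing about the game beyond it. By induction, $V$ and $\hat V$ are nondecreasing and Lipschitz in $y$. For $t<T$, the function $\hat V(t,\cdot)$ is strictly increasing and onto $\mathbb R$, since $h_x\geqslant\lambda$ and $V$ is bounded. So we can choose $\tilde a(t)\leqslant\tilde b(t)$ with
\[
\hat V(t,\tilde a(t))=-f_1(t),\qquad\hat V(t,\tilde b(t))=f_2(t),\qquad t\in D,
\]
and with $\tilde a(T),\tilde b(T)\in[\underline y,\bar y]$. If $\Pi_t$ is the projection onto $[\tilde a(t),\tilde b(t)]$, then $V(t,y)=\hat V(t,\Pi_ty)$. Let $\cS_D$ be the policy that sets $X_t=\Pi_tX_{t-}$ at each date and does nothing in between.

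\begin{proposition}\label{dp}
$\cS_D$ has the least cost among admissible controls that act only at dates.
\end{proposition}

\begin{proof}
The dynamic programming equations are $\hat W_D(T,\cdot)=G$ and
\begin{align*}
W_D(t,y)&=\inf_z\big\{\hat W_D(t,z)+f_1(t)(z-y)^++f_2(t)(z-y)^-\big\},\\
\hat W_D(t,y)&=E_{(t,y)}\left\{\int_t^{t^+}H(s,X_s)\,ds+W_D(t^+,X_{t^+})\right\},
\end{align*}
with $X$ uncontrolled. Suppose that $\partial_y\hat W_D=\hat V$ at some date $t$. Then the expression to be minimized is convex in $z$ and is least at $z=\Pi_ty$. Hence $\partial_yW_D=V$ at $t$. Differentiating under the expectation and changing measure gives $\partial_y\hat W_D=\hat V$ at the preceding date. Thus $\Pi_t$ is a minimizing rule at every date.
\end{proof}

For a date $s$, let $A^{s,y}$ be the control produced by this rule from $X_{s-}=y$. Let $F^{s,y}[s,t]$ be the fuel it spends during $[s,t]$, and similarly for half open intervals. For dates $s\leqslant t$ define
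\[
\phi(s,t)=\inf_yEF^{s,y}[s,t],\qquad\gamma(s,t)=\sup_yP\big(F^{s,y}[s,t]=0\big),
\]
and let $\zeta(t)$ be the Lipschitz constant of $V(t,\cdot)$. The next two lemmas show that a large $\phi$ makes $\gamma$ small, and that a small $\gamma$ makes $\zeta$ contract. Part (a) of the first is a discrete form of the known monotonicity of the Skorokhod map, cf.\ \cite{BKR}.

\begin{lemma}\label{conc}
Let $s<t$ be dates.
\begin{enumerate}
\item[(a)] If $y\leqslant y'$, then $A^{s,y}-A^{s,y'}$ is nondecreasing from its value $0$ at time $s-$. The map $y\mapsto EF^{s,y}[s,t]$ is $1$-Lipschitz.
\item[(b)] For $F=F^{s,y}[s,t]$ and $z\geqslant0$, we have $P(\pm(F-EF)\geqslant z)\leqslant\exp\big(-z^2/(4\bar\sigma^2(t-s))\big)$. In particular,
\begin{equation}\label{surv}
\gamma(s,t)\leqslant\exp\left(-\frac{\phi(s,t)^2}{4\bar\sigma^2(t-s)}\right).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
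(a) The diffusion and the projections preserve order, so the two states satisfy $X\leqslant X'$. The push $\Pi_\theta z-z$ at a date $\theta$ is nonincreasing in $z$, which proves the first claim. The two fuels therefore differ by at most $A^{s,y}_t-A^{s,y'}_t$. Its mean is $y'-y-E(X'_t-X_t)\leqslant y'-y$. This argument also applies when $s=t$.

(b) The increment of the martingale $E(F|\cF_\theta)$ between the dates $\theta$ and $\theta^+$ is $\Psi(\Xi)-E(\Psi(\Xi)|\cF_\theta)$. Here $\Xi$ is the state just before $\theta^+$, and $\Psi(z)=EF^{\theta^+,z}[\theta^+,t]$ is $1$-Lipschitz. Work conditionally on $\cF_\theta$, and let $\Xi'$ be an independent copy of $\Xi$. By Jensen's inequality and symmetry, for real $\alpha$,
\[
Ee^{\alpha(\Psi(\Xi)-E\Psi(\Xi))}\leqslant E\cosh\big(\alpha(\Psi(\Xi)-\Psi(\Xi'))\big)\leqslant E\cosh\big(\alpha(\Xi-\Xi')\big)\leqslant e^{\alpha^2\bar\sigma^2(\theta^+-\theta)}.
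\]
Hence $Ee^{\alpha(F-EF)}\leqslant e^{\alpha^2\bar\sigma^2(t-s)}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{slope}
There is a constant $C_1\geqslant1$ such that for all dates $s<t$,
\[
\zeta(s)\leqslant C_1(t-s)+C_1\gamma(s,t)^{1/4}\zeta(t).
\]
In particular, $\zeta\leqslant C$ on $D$.
\end{lemma}

\begin{proof}
Let $Y\leqslant Y'$ start at time $s$ from $y<y'$. For a date $\theta$ put $\Delta_\theta=V(\theta,Y'_\theta)-V(\theta,Y_\theta)$. It vanishes outside the event $O_\theta=\{Y'_\theta\geqslant\tilde a(\theta),\ Y_\theta\leqslant\tilde b(\theta)\}$. Truncation does not increase differences, so for $\theta<t$,
\[
\Delta_\theta\leqslant1_{O_\theta}E\left(\Lambda\int_\theta^{\theta^+}(Y'_r-Y_r)\,dr+\Delta_{\theta^+}\,\Big|\,\cF_\theta\right).
\]
Also $\Delta_t\leqslant1_{O_t}\zeta(t)(Y'_t-Y_t)$. Let $O$ be the intersection of the $O_\theta$ over the dates in $[s,t]$. Iteration and the Cauchy--Schwarz inequality give
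\[
\frac{V(s,y')-V(s,y)}{y'-y}\leqslant C(t-s)+CP(O)^{1/2}\zeta(t).
\]
As $y'\downarrow y$, the upper limit of $P(O)$ is at most the probability that $Y_\theta\in[\tilde a(\theta),\tilde b(\theta)]$ at all these dates. By the change of measure, this probability is at most $C\gamma(s,t)^{1/2}$. We have bounded the upper right derivative of the Lipschitz function $V(s,\cdot)$, as required. For the last claim take $t=T$.
\end{proof}

We next find a curve between $\tilde a$ and $\tilde b$ whose movement can be controlled. Fix $p\in\DC$ with $-f_1\leqslant p\leqslant f_2$. Define $m(t)$ for $t\in[0,T]$, and choose $\beta(t)\in[\tilde a(t),\tilde b(t)]$ for $t\in D$, by
\[
p'(t)+h(t,m(t))=0,\qquad \hat V(t,\beta(t))=V(t,\beta(t))=p(t).
\]
For smooth costs, the choices $p=-f_1$ and $p=f_2$ make $m$ the curves $a$ and $b$ of \cite{Yang}. By Assumption \ref{A1}, $\lambda|m(t)|\leqslant|p'(t)|+|h(t,0)|$ and
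$\lambda|m(t)-m(s)|\leqslant|p'(t)-p'(s)|+\Lambda(1+|m(s)|)|t-s|$. Thus
\begin{equation}\label{mbv}
\sup|m|+\TV(m)\leqslant C(1+[p]).
\end{equation}
Going backward in time, $\beta$ can only move toward $m$, up to a small error.

\begin{lemma}\label{level}
Let $s<t$ be dates and $R=\zeta(t)+t-s$. Then
\[
\beta(t)\wedge\inf_{[s,t]}m-C\sqrt R\ \leqslant\ \beta(s)\ \leqslant\ \beta(t)\vee\sup_{[s,t]}m+C\sqrt R.
\]
\end{lemma}

\begin{proof}
The two bounds are symmetric, and we prove the upper one. Let $z=\beta(t)\vee\sup_{[s,t]}m$ and $\delta>0$. Mollifying $(z+2\delta-y)^+$ gives a smooth $\chi$ with
\[
\chi(y)\geqslant(z+\delta-y)^+,\qquad\chi(z+3\delta)=0,\qquad|\chi'|\leqslant1,\qquad|\chi''|\leqslant1/\delta.
\]
For $\theta\in[s,t]$ put $\psi(\theta,y)=p(\theta)-(\zeta(t)+\Lambda(t-\theta))\chi(y)$. Since $m(\theta)\leqslant z$,
\[
p'(\theta)+h(\theta,y)+\Lambda\chi(y)\geqslant\lambda(y-z)^+-\Lambda(y-z)^-+\Lambda(z+\delta-y)^+\geqslant\lambda\delta .
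\]
Therefore $\mathcal L\psi+h\geqslant\lambda\delta-CR(1+1/\delta)$. As $R\leqslant C$, this is nonnegative when $\delta$ is a large enough constant multiple of $\sqrt R$. Fix such a $\delta$.

We have $V(t,y)\geqslant p(t)-\zeta(t)(\beta(t)-y)^+\geqslant\psi(t,y)$. If $V\geqslant\psi$ at $\theta^+$, Dynkin's formula gives $\hat V\geqslant\psi$ at $\theta$. Then $V\geqslant\psi$ at $\theta$ as well, because $\psi\leqslant p\leqslant f_2$. By induction $\hat V(s,z+3\delta)\geqslant p(s)$, so $\beta(s)\leqslant z+3\delta$.
\end{proof}

\begin{theorem}\label{upper}
The fuel $F_D$ of $\cS_D$ satisfies $EF_D\leqslant C(1+\cE)$, with $C$ independent of $D$.
\end{theorem}

\begin{proof}
Take $p,\rho$ as in (\ref{E0}) with $I=\int_0^T\rho^{-1/2}dt<\infty$. By Proposition \ref{equiv}, it is enough to show that $EF_D\leqslant C(1+[p]+I)$. We use twice the fact that if $y$ lies within distance $e$ of the segment joining $z$ and $z'$, then
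\begin{equation}\label{seg}
|y-z|\leqslant|z-z'|-|y-z'|+2e.
\end{equation}

\emph{Step 1: a partition adapted to the fuel.} Fix $K>0$ with $C_1e^{-K^2/(16\bar\sigma^2)}\leqslant1/4$. Put $t_0=0$. Let $t_{j+1}$ be the first date $t>t_j$ with $\phi(t_j,t)\geqslant K\sqrt{t-t_j}$, or $T$ if there is none. Stop when $t_n=T$. For $j<n$ write
\[
J_j=[t_j,t_{j+1}],\qquad r_j=t_{j+1}-t_j,\qquad R_j=C_1(r_j+\zeta(t_{j+1})),
\]
and let $\Sigma=\sum_j\sqrt{r_j}$. By the minimality of $t_{j+1}$, and since $\phi(t_j,t_j)=0$, there is a point $y_j$ such that
\begin{equation}\label{yj}
F_j:=F^{t_j,y_j}[t_j,t_{j+1})\quad\text{satisfies}\quad EF_j\leqslant K\sqrt{r_j}.
\end{equation}
For $j\leqslant n-2$, (\ref{surv}) gives
\begin{equation}\label{small}
C_1\gamma(t_j,t_{j+1})^{1/4}\leqslant1/4.
\end{equation}
For these $j$, Lemma \ref{slope} yields $\sqrt{\zeta(t_j)}\leqslant\sqrt{C_1r_j}+\frac12\sqrt{\zeta(t_{j+1})}$. Summing, and using $\zeta\leqslant C$ at $t_{n-1}$ and $t_n$, we get
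\begin{equation}\label{sumR}
\sum_j\sqrt{R_j}\leqslant C(1+\Sigma).
\end{equation}
The same lemma shows that $\zeta\leqslant R_j$ on $D\cap J_j$ for every $j<n$.

\emph{Step 2: the oscillation of $\beta$.} Let $o_j$ be the oscillation of $\beta$ on $D\cap J_j$, and let $e_j=\TV(m;J_j)+C\sqrt{R_j}$ with $C$ large. For dates $s\leqslant t$ in $J_j$, Lemma \ref{level} puts $\beta(s)$ within $e_j$ of the segment joining $\beta(t)$ and $m(t_j)$. By (\ref{seg}),
\[
|\beta(s)-\beta(t)|\leqslant|\beta(t)-m(t_j)|-|\beta(s)-m(t_j)|+2e_j.
\]
Adding these inequalities for the pairs $(t_j,s)$, $(s,t)$ and $(t,t_{j+1})$, we obtain
\[
o_j\leqslant|\beta(t_{j+1})-m(t_{j+1})|-|\beta(t_j)-m(t_j)|+7e_j.
\]
The sum over $j$ telescopes. Since $\beta(T)\in[\underline y,\bar y]$, (\ref{mbv}) and (\ref{sumR}) show that the numbers $q_j=o_j+\sqrt{R_j}$ satisfy
\begin{equation}\label{sumq}
\sum_jq_j\leqslant C(1+[p]+\Sigma).
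\end{equation}

\emph{Step 3: the size of the partition.} Let $j\leqslant n-2$. At a date $t\in J_j$, the value $p(t)$ is at distance at least $\rho(t)^{3/2}$ from both obstacles, and $\zeta(t)\leqslant R_j$. So $\beta(t)$ is at distance at least $\rho(t)^{3/2}/R_j$ from both $\tilde a(t)$ and $\tilde b(t)$.

Suppose that $\rho^{3/2}\geqslant R_j(o_j+2\bar\sigma\sqrt{r_j})$ on all of $D\cap J_j$. Then each of these intervals $[\tilde a(t),\tilde b(t)]$ contains every point within $2\bar\sigma\sqrt{r_j}$ of $\beta(t_j)$. Doob's inequality for the uncontrolled process started at $\beta(t_j)$ gives $\gamma(t_j,t_{j+1})\geqslant3/4$, contrary to (\ref{small}).

Hence $\rho^{3/2}\leqslant Cq_j^3$ at some point of $J_j$. Since $\rho$ is $1$-Lipschitz and $r_j\leqslant q_j^2$, we have $\rho\leqslant Cq_j^2$ on $J_j$. Thus $r_j\leqslant Cq_j\int_{J_j}\rho^{-1/2}dt$. By the Cauchy--Schwarz inequality and (\ref{sumq}),
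\[
\Sigma\leqslant\sqrt T+C\sqrt{(1+[p]+\Sigma)\,I}.
\]
As $\Sigma$ is finite, it follows that
\begin{equation}\label{sig}
\Sigma\leqslant C(1+[p]+I).
\end{equation}

\emph{Step 4: the fuel.} Let $X=x+M+A$ be the state under $\cS_D$. Put $x_j=X_{t_j-}$, and let $\omega_j$ be the oscillation of $M$ on $J_j$, so that $E\omega_j\leqslant4\bar\sigma\sqrt{r_j}$. By Lemma \ref{conc}(a), applied conditionally on $\cF_{t_j}$, the process $A-A^{t_j,y_j}$ is monotone from time $t_j-$ on. The fuel spent by $A$ in $[t_j,t_{j+1})$ is therefore at most
\[
|A_{t_{j+1}-}-A_{t_j-}|+2F_j\leqslant|x_{j+1}-x_j|+\omega_j+2F_j.
\]
If there is no upward push in $[t_j,t_{j+1})$, then $x_{j+1}\leqslant x_j+\omega_j$. If the last one occurs at $\theta$, then $X_\theta=\tilde a(\theta)\leqslant\beta(\theta)$, and $x_{j+1}\leqslant\beta(t_j)+o_j+\omega_j$. The same reasoning applies to downward pushes. So $x_{j+1}$ is within $o_j+\omega_j$ of the segment joining $x_j$ and $\beta(t_j)$, and (\ref{seg}) gives
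\[
|x_{j+1}-x_j|\leqslant|x_j-\beta(t_j)|-|x_{j+1}-\beta(t_{j+1})|+3o_j+2\omega_j.
\]
The push at $T$ has size at most $|x_n-\beta(T)|$. Altogether,
\[
F_D\leqslant|x-\beta(0)|+\sum_j(3o_j+3\omega_j+2F_j),
\]
where $|\beta(0)|\leqslant|\beta(T)|+\sum_jo_j$. Take expectations and use (\ref{yj}), (\ref{sumq}) and (\ref{sig}).
\end{proof}

\section{Existence of an Optimal Singular Control}\label{control}

Let $D_n=\{kT2^{-n}:0\leqslant k\leqslant2^n\}$ and $\cS_n=\cS_{D_n}$. We write $X^n=x+M^n+A^n$ for the corresponding state.

\begin{lemma}\label{approx}
$k_{\cS_n}\to W$.
\end{lemma}

\begin{proof}
Let $\cS$ be admissible. Postpone each of its actions to the first date of $D_n$ at or after it. This gives a control $\bar A^n$ with $\bar A^n_T=A_T$, $|\bar A^n|\leqslant F$, and $\bar A^n_t\to A_t$ at the continuity points of $A$. Its state satisfies
\[
E|\bar X^n_t-X_t|^2\leqslant2E|\bar A^n_t-A_t|^2+C\int_0^tE|\bar X^n_s-X_s|^2ds.
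\]
By Gronwall's inequality, $\bar X^n\to X$ in $L^2(dt\times P)$ and $\bar X^n_T\to X_T$ in $L^2(P)$. So the holding and terminal costs converge. By (\ref{sub}) and the uniform continuity of $f_1,f_2$, the control cost increases by at most $o(1)F$. Proposition \ref{dp} now gives $\limsup_nk_{\cS_n}\leqslant k_\cS$.
\end{proof}

Theorem \ref{upper} supplies the bound that positive costs would otherwise provide. The passage to the limit is the usual compactness argument, cf.\ \cite{HS}.

\begin{proposition}\label{suff}
If $\cE<\infty$, there is an optimal control with
\begin{equation}\label{tail}
P\big(F>C(1+\cE)+z\big)\leqslant e^{-z^2/C},\qquad z\geqslant0.
\end{equation}
\end{proposition}

\begin{proof}
By Theorem \ref{upper} and Lemma \ref{conc}(b), every $\cS_n$ satisfies (\ref{tail}). In particular, $F_{D_n}$ and $\sup_t|X^n_t|$ are bounded in $L^4$. The laws of $(B,M^n,dA^{n,(1)},dA^{n,(2)})$ are tight, where the first two components carry the uniform topology and the last two the weak topology of finite measures on $[0,T]$. By Skorokhod's representation, we may assume that copies of a subsequence converge almost surely to some $(B,M,\nu_1,\nu_2)$.

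Put $A_t=\nu_1[0,t]-\nu_2[0,t]$ and $X=x+M+A$. Almost surely, $X^n_t\to X_t$ for $t=T$ and for all but countably many $t$. Consider the continuous processes
\[
B,\qquad M,\qquad B_t^2-t,\qquad B_tM_t-\int_0^t\sigma(s,X_s)\,ds,\qquad M_t^2-\int_0^t\sigma(s,X_s)^2ds.
\]
Their counterparts before the limit are martingales bounded in $L^2$. Test the martingale identities against bounded continuous functions of the four components at finitely many past times that are almost surely not atoms of $\nu_1+\nu_2$. In the limit, the five processes are martingales for the usual augmentation of the filtration generated by $(B_t,M_t,\nu_1[0,t],\nu_2[0,t])$. Hence $B$ is a Brownian motion, and $M-\int\sigma(s,X_s)dB_s$ has zero quadratic variation. So $X$ is the state controlled by $A$.

The fuel of $A$ is at most $(\nu_1+\nu_2)[0,T]$, and so satisfies (\ref{tail}). By uniform integrability, $k_{\cS_n}$ converges to the cost computed with $\nu_1,\nu_2$ in place of $dA^{(1)},dA^{(2)}$. Passing to the minimal decomposition does not increase this cost. By Lemma \ref{approx}, the control is optimal.
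\end{proof}

For the converse we begin with a first order condition, which is a part of the maximum principle for singular control, cf.\ \cite{CH}.

\begin{lemma}\label{foc}
Let $X$ be the state of an optimal control. Let $Z$ be the stochastic exponential of $\int_0^\cdot\sigma_x(s,X_s)dB_s$, let $dQ=Z_TdP$, and put
\[
\Theta_t=E^Q\left(\int_t^Th(s,X_s)\,ds+g(X_T)\,\Big|\,\cF_t\right).
\]
Then $-f_1(t)\leqslant\Theta_t\leqslant f_2(t)$ almost surely, for each $t\in[0,T]$.
\end{lemma}

\begin{proof}
Let $O\in\cF_t$, and add to the control a jump $\epsilon1_O$ at time $t$. By (\ref{sub}), the control cost increases by at most $1_O(f_1(t)\epsilon^++f_2(t)\epsilon^-)$. For $s\geqslant t$ the new state satisfies $(X^\epsilon_s-X_s)/\epsilon\to1_OZ_s/Z_t$ in $L^2$, uniformly in $s$. Since $h$ and $g$ are Lipschitz in the state, the other costs change by $\epsilon E(1_O\Theta_t)+o(\epsilon)$. Optimality for both signs of $\epsilon$ gives $-f_1(t)P(O)\leqslant E(1_O\Theta_t)\leqslant f_2(t)P(O)$.
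\end{proof}

The mean of $\Theta$ will be the curve $p$ in (\ref{E0}). The fluctuations of $\Theta$ will keep that curve away from the obstacles.

\begin{proposition}\label{nec}
On some filtered probability space let $\xi=N+U$. Here $N$ is a continuous martingale with $N_0=0$ and $(\lambda\underline\sigma)^2dt\leqslant d\langle N\rangle_t\leqslant(\Lambda\bar\sigma)^2dt$, and $U$ is adapted and right continuous with $v:=E(|U_0|+\TV(U))<\infty$. Suppose that $\Theta_t+\int_0^t\xi_sds$ is a martingale, and that $-f_1(t)\leqslant\Theta_t\leqslant f_2(t)$ almost surely for each $t$. Then $\cE\leqslant C(1+v)$.
\end{proposition}

\begin{proof}
Let $p(t)=E\Theta_t$. Then $p'(t)=-EU_t$ for $t<T$, so $p\in\DC$ and $[p]\leqslant2v$. Put $w=(p+f_1)\wedge(f_2-p)\geqslant0$. By Proposition \ref{equiv}, it suffices to prove that $\int_0^T\rho_w^{-1/2}dt\leqslant C(1+v)$.

The positive and negative parts of $\Theta_t-p(t)$ have the same mean, so $E|\Theta_t-p(t)|\leqslant2w(t)$. Let $\nu(s,t]=E\int_{(s,t]}|dU|$. For $r\leqslant s<t$,
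\[
\frac{E(\Theta_s-\Theta_t|\cF_s)}{t-s}=\xi_s+\frac1{t-s}\int_s^tE(U_\theta-U_s|\cF_s)\,d\theta .
\]
With the $\cF_r$-measurable variable $\eta=\xi_r-(p(s)-p(t))/(t-s)$, this implies
\[
E|N_s-N_r+\eta|\leqslant2\,\frac{w(s)+w(t)}{t-s}+\nu(r,t].
\]
By Jensen's inequality the left side is at least $E|\eta|$, and hence at least $\frac12E|N_s-N_r|$. The second moment of $N_s-N_r$ is at least $(s-r)/C$, and the fourth is at most $C(s-r)^2$. H\"older's inequality therefore gives a constant $c_0>0$ with
\begin{equation}\label{triple}
c_0\sqrt{s-r}\leqslant2\,\frac{w(s)+w(t)}{t-s}+\nu(r,t],\qquad r\leqslant s<t.
\end{equation}

Let $\kappa=1\wedge(c_0/34)$ and $\epsilon>0$. Put $\rho=\rho_{w/\kappa}+\epsilon$ and $\Gamma=\Gamma_{w/\kappa}$, so that $w\leqslant\kappa\rho^{3/2}$ on $\Gamma$. Let $s_1=\min\Gamma$. Given $s_k$, put $s_k'=s_k+\rho(s_k)/2$, and let $s_{k+1}$ be the first point of $\Gamma$ that is at least $s_k'$. Since $\rho\geqslant\epsilon$, the construction ends at some $s_n$. Put $s_0=0$, $s_{n+1}=T$, $r_k=s_{k+1}-s_k$ and $\Sigma=\sum_{k=0}^n\sqrt{r_k}$.

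For $k\geqslant1$ we have $\rho(t)\geqslant t-s_k$ on $[s_k,s_k'\wedge T]$. The intervals $(s_0,s_1)$ and $(s_k',s_{k+1})$ do not meet $\Gamma$. By (\ref{gap}),
\[
\int_0^T\rho^{-1/2}dt\leqslant5\Sigma.
\]
For $1\leqslant k\leqslant n-1$ we have $\rho(s_k)\leqslant2r_k$, and so $\rho(s_{k+1})\leqslant3r_k$. Since $2(2^{3/2}+3^{3/2})<17$, (\ref{triple}) gives
\[
c_0\sqrt{r_{k-1}}\leqslant17\kappa\sqrt{r_k}+\nu(s_{k-1},s_{k+1}].
\]
Summing, we get $c_0(\Sigma-2\sqrt T)\leqslant c_0\Sigma/2+2v$. Thus $\Sigma\leqslant C(1+v)$. Finally let $\epsilon\downarrow0$, and note that $\rho_w\geqslant\kappa^{2/3}\rho_{w/\kappa}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\cE$ be given by (\ref{E}).
\begin{enumerate}
\item An optimal admissible control exists if and only if $\cE<\infty$.
\item Every optimal control satisfies $\cE\leqslant C(1+\|F\|_{L^2})$.
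\item If $\cE<\infty$, there is an optimal control that satisfies (\ref{tail}) and
\[
C^{-1}(1+\cE)\leqslant1+EF\leqslant C(1+\cE).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take an optimal control, and let $Q,\Theta$ be as in Lemma \ref{foc}. Under $Q$, the process $B^Q=B-\int\sigma_x\,ds$ is a Brownian motion. By It\^o's formula, $\xi_t=h(t,X_t)$ equals $N_t+U_t$, where $N=\int h_x\sigma\,dB^Q$, $U_0=h(0,X_0)$ and
\[
dU_t=\mathcal Lh(t,X_t)\,dt+h_x(t,X_t)\,dA^c_t+\big(h(t,X_t)-h(t,X_{t-})\big).
\]
Here $A^c$ is the continuous part of $A$. By Assumption \ref{A1},
\begin{equation}\label{Ubound}
|U_0|+\TV(U)\leqslant C\big(1+\sup_t|M_t|+F\big).
\end{equation}
Since $\|Z_T\|_{L^2}\leqslant C$, the $Q$-mean of the right side is at most $C(1+\|F\|_{L^2})$. Proposition \ref{nec}, applied under $Q$, proves the second statement. Together with Proposition \ref{suff}, this proves the first.

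The control of Proposition \ref{suff} has $\|1+F\|_{L^4}\leqslant C(1+\cE)$, which gives the upper bound in the third statement. The lower bound follows from the second statement and the inequality $\|1+F\|_{L^2}^3\leqslant\|1+F\|_{L^1}\|1+F\|_{L^4}^2$.
\end{proof}

\begin{remark}
Raising $f_1$ or $f_2$ can only decrease $\cE$. So, as long as Assumption \ref{A2} holds, raising the costs never destroys existence, however irregular the new costs are.
\end{remark}

\section{Optimal Control with Special Control Costs}\label{special}

For smooth costs the test suggested by \cite{KMK} is exact.

\begin{corollary}\label{smooth}
If $f_1,f_2\in\DC$, in particular if they are $C^2$, an optimal control exists if and only if $\int_0^T(f_1+f_2)^{-1/3}dt<\infty$.
\end{corollary}

\begin{proof}
This integral is always at most $\cE$. Conversely, take $\ell=-f_1$ and $u=f_2$.
\end{proof}

For nonnegative costs the curves can be eliminated with no smoothness at all.

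\begin{theorem}\label{test}
Let Assumptions \ref{A1} and \ref{A2} hold with $f_1,f_2\geqslant0$, and put
\[
\mathcal I=\int_0^T\frac{dt}{\sqrt{\rho_{f_1}(t)\vee\rho_{f_2}(t)}},\qquad\rho_{f_i}(t)=\min_{s\in[0,T]}\big(f_i(s)^{2/3}+|t-s|\big).
\]
Then $1+\cE\asymp1+\mathcal I$. In particular, an optimal control exists if and only if $\mathcal I<\infty$.
\end{theorem}

\begin{proof}
Suppose $\mathcal I<\infty$, and apply Lemma \ref{det}(b) to $(\rho_{f_1}\vee\rho_{f_2})/2$. For each interval $J$ there is an index $i=i(J)$ with $\rho_{f_i}\geqslant2|J|$ at its left end. Then $f_i\geqslant|J|^{3/2}$ on $J$. The curves $\ell=-\sum_{i(J)=1}w_J$ and $u=\sum_{i(J)=2}w_J$ lie between the obstacles, and (\ref{bump}) gives $\cE\leqslant C(1+\mathcal I)$.

Conversely, let $\ell,u$ give a finite value $e$ to the expression in (\ref{E}). Put $w_1=-\ell$, $w_2=u$ and $w=(w_1+w_2)/2$, so that $w_i\leqslant f_i$. The two parts of Lemma \ref{det} give intervals $J$ with $\sum\sqrt{|J|}\leqslant C(1+e)$ and $w_1\vee w_2\geqslant w\geqslant|J|^{3/2}$ on $J$.

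We cut each $J$ into finitely many pieces. Choose $i$ with $w_i\geqslant|J|^{3/2}$ at the left end, and cut when $w_i$ first falls to $|J|^{3/2}/2$. The other function is then at least $|J|^{3/2}$, and we continue with it in the same way. Suppose there are $k$ pieces. Across each of the first $k-1$, the function $w_i$ moves by at least $|J|^{3/2}/2$, in alternating directions. So the variation of $w_i'$ in the interior of $J$ is at least $(k-2)\sqrt{|J|}$. Summing over all pieces $J'$ of all intervals, we find
\[
\sum\sqrt{|J'|}\leqslant2\sum\sqrt{|J|}+[\ell]+[u]\leqslant C(1+e).
\]
On each piece $J'$, one of the costs $f_j$ is at least $|J'|^{3/2}/2$ throughout. Hence $\rho_{f_j}\geqslant\dist(\cdot,\partial J')$ on $J'$, and $\mathcal I\leqslant3\sum\sqrt{|J'|}\leqslant C(1+e)$.
\end{proof}

\begin{corollary}\label{sets}
Let $\mathcal Z\subset[0,T]$ be closed and nonempty, and let $l_k$ be the lengths of the components of $[0,T]\setminus\mathcal Z$.
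\begin{enumerate}
\item If $f_1+f_2=0$ on $\mathcal Z$ and an optimal control exists, then $\mathcal Z$ has Lebesgue measure zero and $\sum_k\sqrt{l_k}<\infty$.
\item If $f_1=f_2=\dist(\cdot,\mathcal Z)^\alpha$ with $\alpha>0$, an optimal control exists if and only if $\mathcal Z$ has Lebesgue measure zero, $\alpha<3$, and $\sum_kl_k^{\min(1/2,\,1-\alpha/3)}<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, every $\rho$ in (\ref{E0}) is at most $\dist(\cdot,\mathcal Z)$. In the second, $\rho_{f_1}$ lies between two positive multiples of $\dist(\cdot,\mathcal Z)^{\max(1,\,2\alpha/3)}$. In both cases, integrate over $\mathcal Z$ and over each component.
\end{proof}

\begin{remark}
Let $T=1$, let $\mathcal Z$ be the middle thirds Cantor set, and take $\alpha=1$. Then $\int_0^1(f_1+f_2)^{-1/3}dt$ is finite, because $2<3^{2/3}$. Yet no optimal control exists, because $2>3^{1/2}$. So Corollary \ref{smooth} fails for Lipschitz costs.

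In fact no test based on $f_1+f_2$ alone can be correct in general. For $f_1=f_2=t^{5/2}$ an optimal control exists. Now add $t^2\sin(1/t)$ to $f_2$ and subtract it from $f_1$. Any curve between the new obstacles has chords, between consecutive points $1/(k\pi+\pi/2)$, whose slopes eventually alternate in sign and tend to $2/\pi$ in modulus. No such curve is in $\DC$, so there is no optimal control.
\end{remark}

Theorem \ref{main} is informative for separated obstacles too. The following example shows how smooth a deterministic price $S$ must be for the $\epsilon^{-1/3}$ law to survive.

\begin{corollary}
Let $T=2\pi$, $g(y)=y$, $0<\alpha<2$ and $S(t)=\sum_{k\geqslant0}2^{-k\alpha}\cos(2^kt)$. Let $f_1=\epsilon+S$ and $f_2=\epsilon-S$ with $0<\epsilon\leqslant1/4$. Then the control of Theorem \ref{main}(3) satisfies, with constants depending also on $\alpha$,
\[
1+EF\asymp\begin{cases}\epsilon^{-1/3},&\alpha\geqslant3/2,\\ \epsilon^{1-2/\alpha},&\alpha<3/2.\end{cases}
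\]
\end{corollary}

\begin{proof}
Let $S_n$ be the shortest partial sum that is uniformly within $\epsilon/2$ of $S$. Then $[S_n]\leqslant C\epsilon^{1-2/\alpha}$, and the curves $-S_n\mp\epsilon/2$ give $\cE\leqslant C(\epsilon^{1-2/\alpha}+\epsilon^{-1/3})$.

Conversely, the integral in (\ref{E}) is at least $T(2\epsilon)^{-1/3}$. Let $k$ be the largest integer with $2^{-k\alpha}\geqslant4\epsilon$. Since $|u+S|\leqslant\epsilon$, we have $|\int_0^{2\pi}u(t)\cos(2^kt)dt|\geqslant2\pi\epsilon$. Two integrations by parts bound the same quantity by $2\cdot4^{-k}[u]$. So $[u]\geqslant\epsilon^{1-2/\alpha}/C$.
\end{proof}

\section{Minimizing Sequences under Additive Noise}\label{additive}

One may wonder whether nonexistence is caused by the requirement $EF^2<\infty$. When $\sigma$ does not depend on the state, we show that the obstruction is present on almost every path. We keep the normalization $c=d=0$, and fix one filtered space with a Brownian motion. The controls $\cS_n$ are defined on it, so the infimum of the cost on this space is $W$.

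\begin{theorem}\label{path}
In addition to Assumptions \ref{A1} and \ref{A2}, suppose that $\sigma=\sigma(t)$ and $W>-\infty$; the latter holds if $f_1,f_2\geqslant0$. Then all minimizing sequences of admissible controls on the given space converge in $L^2(dt\times P)$ to the same process $A^*$. In particular, an optimal control is unique on $[0,T)$.

If $\cE=\infty$, then almost surely $A^*$ is not equal almost everywhere to a function of bounded variation, and the fuel of every minimizing sequence tends to infinity in probability.
\end{theorem}

\begin{proof}
If $f_1,f_2\geqslant0$, then $H$ and $G$ are bounded below, so $W>-\infty$. The state is affine in the control. By (\ref{sub}) and $H_{xx}\geqslant\lambda$, comparison with the midpoint of two controls gives
\[
\frac\lambda8\,E\int_0^T|A_t-A'_t|^2dt\leqslant\frac{k_\cS+k_{\cS'}}2-W.
\]
This proves the first part.

Choose a sequence $\varphi_1=0,\varphi_2,\dots$ that is $C^1$-dense in $\{\varphi\in C^1_c(0,T):|\varphi|\leqslant1\}$. Put $\Phi_k(A)=\max_{i\leqslant k}\int_0^T\varphi_i'A\,dt$. As $k\to\infty$, this increases to the essential variation $\Phi(A)$ of $A$ on $(0,T)$.

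The control $A^n$ of $\cS_n$ is a function of the independent increments of $M$ between dates. By the argument of Lemma \ref{conc}(a), changing one increment by $\delta$ changes $A^n$ by a monotone function of total variation at most $|\delta|$. So $\Phi_k(A^n)$ is $1$-Lipschitz in each increment. By the Efron--Stein inequality, its variance is at most $\bar\sigma^2T$. Since $\Phi_k(A^n)\to\Phi_k(A^*)$ in $L^2$, the same bound holds for $\Phi_k(A^*)$.

Suppose that $P(\Phi(A^*)<\infty)>0$. Chebyshev's inequality then bounds $E\Phi_k(A^*)$ uniformly in $k$, so $E\Phi(A^*)<\infty$. We may thus take $A^*$ adapted and right continuous, with $|A^*_0|+\TV(A^*)$ integrable. As in (\ref{Ubound}), the process $\xi_t=h(t,x+M_t+A^*_t)$ has the decomposition required in Proposition \ref{nec}.

Here $Y$ is the uncontrolled state, so the recursion for $V$ shows that for $t\in D_n$,
\[
E\left(\int_t^Th(s,X^n_s)\,ds+g(X^n_T)\,\Big|\,\cF_t\right)=V(t,X^n_{t-})\in[-f_1(t),f_2(t)].
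\]
The variables $g(X^n_T)$ are uniformly bounded. Let $\eta$ be a weak $L^2$ limit of a subsequence, and let $\Theta_t$ be the right continuous version of $E(\int_t^T\xi_sds+\eta\,|\,\cF_t)$. Then $-f_1(t)\leqslant\Theta_t\leqslant f_2(t)$ for $t\in\bigcup_nD_n$, and hence for all $t$. Proposition \ref{nec} gives $\cE<\infty$.

Thus $\cE=\infty$ forces $\Phi(A^*)=\infty$ almost surely. The fuel of any control $A$ is at least $\Phi_k(A)$, and along a minimizing sequence this converges in probability to $\Phi_k(A^*)$. Letting $k\to\infty$ proves the last claim.
\end{proof}

\section*{Concluding Remarks}

For control costs that depend only on time, and under Assumptions \ref{A1} and \ref{A2}, the existence of an optimal singular control is decided by the shape of the region between the two obstacles of the Dynkin game. The drift, the volatility and the holding cost affect only the constants. The fuel has two sources: the bending that the obstacles force on a curve between them, and the noise that must be cancelled where they are close.

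Some questions remain open. We have determined the fuel only up to constants, and we have proved uniqueness and almost sure infinite variation only for additive noise. For costs that also depend on the state, as in \cite{Yang}, the obstacles may touch on a subset of the plane, and we do not know what should replace $\cE$.

\end{document}
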